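# Counting Wrong Votes: A Short Proof of CertTA's Multi-Modal Robustness Certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

CertTA (Yan et al., USENIX Security 2025) smooths a traffic classifier by selecting $d$ packets at random and adding Exponential noise to their lengths and inter-arrival times. Its main theorem certifies the smoothed classifier against simultaneous packet insertion, substitution, deletion, padding and delay. The published proof partitions the smoothing samples at two levels and tracks likelihood ratios across the parts.

We prove the full theorem, under its original assumptions, with one conditioning and one sum. The key is to count wrong votes. Exponential noise is memoryless, so padding and delay can multiply the probability of a wrong vote only by an explicit factor. The proof also yields a stronger certificate: whenever CertTA's radius is positive and some packet is substituted or deleted, the radius can be strictly enlarged.

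## 1 Introduction

Learning-based traffic classifiers face two kinds of manipulation. *Additive perturbations* pad or delay existing packets, while *discrete perturbations* insert, substitute or delete packets. Randomized smoothing [2, 6] defends a classifier by letting it vote on random modifications of its input. A certificate then describes the attacks that cannot overturn the vote.

Yan et al. [10] introduced CertTA to certify against both kinds of perturbation at once. Their Theorem 1 takes the numbers of inserted, substituted and deleted packets and returns a budget for non-negative padding and delay. Its proof, given in their § 4.3 and Appendix A, bounds the probability of a *correct* vote from below. Some samples of the original flow cannot be generated from the adversarial flow, so the proof has to locate these samples, measure them and subtract them.

This work is unnecessary for an upper bound on *wrong* votes. Shifting Exponential noise upwards is the same as conditioning it to be large, and conditioning on an event $B$ multiplies any probability by at most $1/\mathbb P(B)$. Summing this inequality over the packet selections proves the theorem.

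**Contributions.** We work in the model of [10]: additive perturbations are non-negative, both flows are smoothed with the same $d$, and ties favor the original prediction.

(i) A Short Proof. We prove [10, Theorem 1] for every base classifier and all five perturbation types (§ 4). No earlier certification result is used.

(ii) A Sharp Certificate. Omitting one relaxation in the proof gives a larger robustness region. If packets carry a header field untouched by the noise, this region is the largest one determined by the parameters of the theorem (§ 5). The proof in § 4 does not depend on this part.

## 2 Problem Space and Motivation

**Certificates for a Single Modality.** PointGuard [8] certifies fixed-size subsampling against the addition, modification and deletion of points, and RS-Del [5] certifies random deletion against sequence edits. TSS [7, Appendix D.2] certifies Exponential noise against non-negative shifts. PointGuard and TSS both use Neyman–Pearson arguments. Each of these results covers one half of CertTA's mechanism.

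**The Existing Multi-Modal Proof.** The closest earlier work is the proof in [10], which is the only proof of the theorem known to us. It has three stages.

(i) It discards the samples that use a substituted or deleted packet, and bounds the correct votes lost.

(ii) It partitions the remaining samples according to whether their noise exceeds the perturbation.

(iii) Since the likelihood ratio still depends on the selected packets, it repeats the partition within each selection and recombines the bounds.

We retain two ideas from stage (iii): fixing the selection, and bounding its perturbation by the $d$ largest per-packet terms. Our Equation (3) is equivalent to the per-selection bound of that stage. The simplification is that this bound takes one line when written for wrong votes, and that it then suffices without stages (i) and (ii). Table 1 summarizes the difference.

Table 1: Comparison of the two proofs.

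| | Yan et al. [10] | This paper |
|---|---|---|
| Case analysis | six subsets of the sample space | a selection is shared or not |
| Treatment of the noise | five likelihood-ratio identities | one conditioning |
| Auxiliary vote probabilities | four kinds | one kind |

**Assumptions and Threat Model.** A flow is a finite sequence of packets. Each packet carries a length, an inter-arrival time and possibly other fields. Given a flow $\boldsymbol x$ of $n$ packets, the adversary produces $\tilde{\boldsymbol x}$ in two steps.

(i) For each $i$, it adds $\delta_i^l\ge0$ to the length of packet $i$ and $\delta_i^t\ge 0$ to its inter-arrival time.

(ii) It inserts $n^{\mathsf{ins}}$, substitutes $n^{\mathsf{sub}}$ and deletes $n^{\mathsf{del}}$ packets. The new packets are arbitrary.

As in [10], editing or omitting a packet does not change the attributes or the order of the others. Both flows have at least $d\ge1$ packets, since smoothing is otherwise undefined.

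## 3 Workflow of the Proof

The proof has three steps. (i) For a selection of packets shared by the two flows, we bound the factor by which the attack increases the probability of a wrong vote. (ii) We sum over the selections of the adversarial flow, counting every unshared selection as wrong. (iii) We check that CertTA's condition keeps the wrong votes at or below one half.

## 4 Robustness Certification by Counting Wrong Votes

We define the smoothed classifier in § 4.1, describe the noise in § 4.2 and prove the theorem in § 4.3. Table 2 lists the notation. A *selection* is a set of $d$ packet positions, and $C_m^d$ is the binomial coefficient, equal to $0$ when $m<d$.

Table 2: Notations.

| Notation | Description |
|---|---|
| $N=C_n^d$ | Number of selections from $\boldsymbol x$ |
| $M=C^d_{n+n^{\mathsf{ins}}-n^{\mathsf{del}}}$ | Number of selections from $\tilde{\boldsymbol x}$ |
| $V$ | Positions in $\boldsymbol x$ of the $n-n^{\mathsf{sub}}-n^{\mathsf{del}}$ packets neither substituted nor deleted |
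| $L=C^d_{n-n^{\mathsf{sub}}-n^{\mathsf{del}}}$ | Number of *shared* selections, *i.e.,* those inside $V$ |
| $w_i=\delta_i^l/\beta_l+\delta_i^t/\beta_t$ | Perturbation of packet $i$, relative to the noise scales $\beta_l,\beta_t>0$ |
| $W$ | Sum of the $d$ largest of $w_1,\dots,w_n$ |

### 4.1 Preliminary of Randomized Smoothing

Let $f$ be any measurable base classifier, and let $\psi(\boldsymbol x)$ be a random smoothing sample of $\boldsymbol x$. The smoothed classifier is

$$
g(\boldsymbol x)=\arg\max_y p_y(\boldsymbol x),\qquad p_y(\boldsymbol x)=\mathbb P\big(f(\psi(\boldsymbol x))=y\big). \tag{1}
$$

Write $y_A=g(\boldsymbol x)$, $p_A=p_{y_A}(\boldsymbol x)$ and $\tilde p_A=p_{y_A}(\tilde{\boldsymbol x})$. A vote is *wrong* if it differs from $y_A$. Ties favor $y_A$, as in [10, § 4.1], so $\tilde p_A\ge1/2$ implies $g(\tilde{\boldsymbol x})=y_A$.

### 4.2 Multi-Modal Smoothing Mechanism

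For a selection $I$, let $\boldsymbol x_I$ consist of the selected packets in their original order. CertTA uses

$$
\psi(\boldsymbol x)=\boldsymbol x_I+\boldsymbol\varepsilon ,
$$

where $I$ is uniformly random and the noise $\boldsymbol\varepsilon\in[0,\infty)^{2d}$ is independent of $I$. The noise coordinates are independent Exponential variables, with mean $\beta_l$ on the $d$ lengths and mean $\beta_t$ on the $d$ times.

We need only the textbook memoryless property. Inequalities between vectors are coordinatewise.

**Lemma 1.** *For every $\boldsymbol a\ge\boldsymbol 0$, the distribution of $\boldsymbol a+\boldsymbol\varepsilon$ is that of $\boldsymbol\varepsilon$ conditioned on $\boldsymbol\varepsilon\ge\boldsymbol a$.*

*Proof.* By independence, $\mathbb P(\boldsymbol\varepsilon\ge\boldsymbol a)=e^{-\sum_j(a_j^l/\beta_l+a_j^t/\beta_t)}$. Hence $\mathbb P(\boldsymbol\varepsilon\ge\boldsymbol a+\boldsymbol b\mid\boldsymbol\varepsilon\ge\boldsymbol a)=\mathbb P(\boldsymbol\varepsilon\ge\boldsymbol b)$ for all $\boldsymbol b\ge\boldsymbol 0$, and these tail probabilities determine the distribution. □

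### 4.3 Robustness Region Derivation

**Theorem 1** (Yan et al. [10]). *Let $\tilde{\boldsymbol x}$ be obtained from $\boldsymbol x$ as in § 2, and let $g$ use the mechanism of § 4.2. Suppose $g(\boldsymbol x)=y_A$ and $p_A\ge\underline{p_A}\ge1/2$. Then $\tilde p_A\ge 1/2$, and hence $g(\tilde{\boldsymbol x})=y_A$, if:*

$$
\begin{cases}
(\beta_l+\beta_t)\,W\le r_*^{\mathsf{add}},\\
r_*^{\mathsf{add}}=(\beta_l+\beta_t)(\log P_1-\log P_2),\\
P_1=1-M/(2N),\\
P_2=2-\underline{p_A}-L/N.
\end{cases} \tag{2}
$$

These are Equations (6) of [10], whose sorted sum equals $(\beta_l+\beta_t)W$. The radius is $+\infty$ when $P_2=0<P_1$, and nothing is certified when $P_1\le0$. In all cases, (2) implies $e^WP_2\le P_1$.

*Proof.* For each selection $I$ from $\boldsymbol x$, let $q_I=\mathbb P(f(\boldsymbol x_I+\boldsymbol\varepsilon)\ne y_A)$. Then $\sum_I q_I=N(1-p_A)$.

If $I\subseteq V$, the same packets appear in $\tilde{\boldsymbol x}$ as $\boldsymbol x_I+\boldsymbol\delta_I$, where $\boldsymbol\delta_I$ lists their paddings and delays. Since $\mathbb P(\boldsymbol\varepsilon\ge\boldsymbol\delta_I)=e^{-\sum_{i\in I}w_i}\ge e^{-W}$, Lemma 1 gives

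$$
\mathbb P\big(f(\boldsymbol x_I+\boldsymbol\delta_I+\boldsymbol\varepsilon)\ne y_A\big)
=\mathbb P\big(f(\boldsymbol x_I+\boldsymbol\varepsilon)\ne y_A\mid\boldsymbol\varepsilon\ge\boldsymbol\delta_I\big)
\le e^Wq_I. \tag{3}
$$

This covers $L$ of the $M$ selections from $\tilde{\boldsymbol x}$. Each of the others votes wrongly with probability at most $1$. Summing over all $M$ selections,

$$
M(1-\tilde p_A)\le M-L+e^WN(1-\underline{p_A}). \tag{4}
$$

Finally, $e^WP_2\le P_1$, $e^W\ge1$ and $N\ge L$ give

$$
e^WN(1-\underline{p_A})=Ne^WP_2-e^W(N-L)\le NP_1-(N-L)=L-\frac M2 .
$$

So the right side of (4) is at most $M/2$, and $\tilde p_A\ge1/2$. □

The proof never has to recover a selection from its sample. Repeated packets, and inserted packets that imitate original ones, therefore need no separate treatment.

## 5 Evaluation of the Certificate

We now show that Equation (4) gives more than Theorem 1 (§ 5.1), and that it is attained (§ 5.2).

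### 5.1 A Larger Robustness Region

The derivation of (4) did not use (2), so it immediately gives the following.

**Corollary 1.** *Theorem 1 remains true when (2) is replaced by*

$$
e^WN(1-\underline{p_A})\le L-M/2. \tag{5}
$$

*If (5) is strict, then $\tilde p_A>1/2$ and no tie-breaking is needed.*

For $\underline{p_A}<1$ and $L>M/2$, condition (5) reads $(\beta_l+\beta_t)W\le r^\sharp$. The two radii are

$$
\frac{r^\sharp}{\beta_l+\beta_t}=\log\frac{L-M/2}{N(1-\underline{p_A})},
\qquad
\frac{r_*^{\mathsf{add}}}{\beta_l+\beta_t}=\log\frac{L-M/2+(N-L)}{N(1-\underline{p_A})+(N-L)}.
$$

For $\underline{p_A}=1$ and $L\ge M/2$, condition (5) holds for all $W$, and we set $r^\sharp=+\infty$.

A ratio greater than $1$ decreases when the same positive number is added to its numerator and denominator. Thus $r^\sharp>r_*^{\mathsf{add}}$ whenever $r_*^{\mathsf{add}}>0$ and $L<N$. The latter holds exactly when some packet is substituted or deleted. If $L=N$, the two formulas agree. This is the case for the insertion, padding and delay attacks in the experiments of [10]. Table 3 gives examples.

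Table 3: Radii in units of $\beta_l+\beta_t$, for $n=100$, $d=10$ and $\underline{p_A}=0.99$.

| Discrete perturbation | $r_*^{\mathsf{add}}$ | $r^\sharp$ |
|---|---|---|
| One insertion | $\log(4050/91)\approx3.80$ | $\log(4050/91)\approx3.80$ |
| One substitution | $\log(50/11)\approx1.51$ | $\log40\approx3.69$ |
| One deletion | $\log5\approx1.61$ | $\log45\approx3.81$ |

### 5.2 Tightness

Following the usual approach to tightness [2, 8], we construct a worst-case base classifier.

**Proposition 1.** *Suppose there are at least two classes, and packets have a field that takes at least three values and is untouched by the noise. Fix $n$, $d$ and edit counts allowed by § 2, together with $\beta_l,\beta_t>0$, $W\ge0$ and $\underline{p_A}\in[1/2,1]$. There are flows $\boldsymbol x,\tilde{\boldsymbol x}$ with these parameters and a two-valued classifier $f$ such that $p_A\ge\underline{p_A}$ and*

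$$
M\tilde p_A=\max\{0,\;L-e^WN(1-\underline{p_A})\}.
$$

*In particular, $g(\tilde{\boldsymbol x})\ne y_A$ in this example whenever (5) fails.*

*Proof.* Use the field to mark the packets in $V$ as *kept*, the other packets of $\boldsymbol x$ as *removed*, and the other packets of $\tilde{\boldsymbol x}$ as *new*. Give every packet of $\boldsymbol x$ the same inter-arrival time $t$. The adversary delays each by $\beta_tW/d$ and adds no padding, so every $w_i$ equals $W/d$.

Fix a class $y_B\ne y_A$ and a threshold $\tau\in[W,\infty]$. Let $f$ return $y_B$ if the sample contains a new packet, or if all its packets are kept and have inter-arrival time at least $t+\beta_t\tau/d$. Otherwise let $f$ return $y_A$. Then

$$
N(1-p_A)=Le^{-\tau},\qquad M\tilde p_A=L-e^W Le^{-\tau}.
$$

Choosing $\tau$ with $Le^{-\tau}=\min\{Le^{-W},\,N(1-\underline{p_A})\}$ gives $p_A\ge\underline{p_A}$ and the stated value of $\tilde p_A$. If (5) fails, this value is below $1/2$, so $y_B$ wins. □

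This optimality concerns certificates that use only the listed parameters. Knowing $f$, or the individual $w_i$, may allow more.

## 6 Discussion and Related Work

**Differential Privacy.** Certifying robustness through multiplicative bounds on probabilities goes back to Lécuyer et al. [6]. One-sided differential privacy [4] uses the fact that one-sided Exponential noise gives such a bound in one direction, as in Equation (3). Averaging such bounds over subsamples is standard in privacy amplification [1]. None of these ideas is new here. Our observation is that this one direction, applied to wrong votes, is all that CertTA's theorem needs.

**Other Combined Mechanisms.** Hierarchical smoothing [9] adds noise to a random subset of the rows of a fixed-size matrix and retains the other rows. Hybrid smoothing [3] applies a discrete kernel and Gaussian noise to separate components of the input. Both solve Neyman–Pearson problems for mechanisms different from CertTA's. Both handle Gaussian noise, for which Lemma 1 fails.

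**Multi-Class Certification.** The argument for (3) and (4) applies to any event. In particular, $Mp_y(\tilde{\boldsymbol x})\le M-L+e^WNp_y(\boldsymbol x)$ for each class $y$. Suppose $p_y(\boldsymbol x)\le\overline{p_B}$ for all $y\ne y_A$. Comparing with (4), $y_A$ is the unique winner at $\tilde{\boldsymbol x}$ if

$$
e^WN(1-\underline{p_A}+\overline{p_B})<2L-M .
$$

This has the form of PointGuard's condition [8] when $W=0$, and of the TSS condition [7] when $N=M=L=1$.

**Practical Deployment.** Like the original theorem, our results compare two flows smoothed with the same $d$. If $d$ is set as a proportion of the observed flow length, they apply when that rule gives the same value for both flows.

## 7 Conclusion

CertTA's main theorem follows from two facts. On a shared selection, padding and delay multiply the probability of a wrong vote by at most $e^W$. Only $M-L$ selections of the adversarial flow are unshared. Adding the two contributions proves the original certificate and the stronger condition (5).
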